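# Stationary Linear Inequalities on $\mathbb Z^3$ and Analytic Convex Sets

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $A_0,\dots,A_k$ be integer matrices of size $r\times d$, and let $\beta:\mathbb R^p\to\mathbb R^r$ be an affine map with integer coefficients. With $e_1,\dots,e_k$ denoting the unit vectors, we call

$$A_0x(n)+A_1x(n+e_1)+\dots+A_kx(n+e_k)\geqslant\beta(\alpha)\qquad\text{for all } n\in\mathbb Z^k \tag{1}$$

a *stationary system* with parameter $\alpha\in\mathbb R^p$. The unknown is a function $x:\mathbb Z^k\to\mathbb R^d$, subject to no boundary, growth or integrality condition. Write $Ax$ for the left side of (1). The transpose ${}^tA$ acts on finitely supported functions $g:\mathbb Z^k\to\mathbb R^r$, for which we put $\bar g=\sum_n g(n)$. A necessary condition for the solvability of (1) is that

$$g\geqslant0 \text{ and } {}^tAg=0 \text{ imply } \bar g\cdot\beta(\alpha)\leqslant 0. \tag{2}$$

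By Farkas' lemma, (2) means that every finite subsystem of (1) is solvable. Let $S$ be the set of $\alpha$ for which (1) is solvable, and $S^*$ the set for which (2) holds.

Condition (2) is the dual condition of Fan [4] for a relation $y_0-Ax\in K$, where $K$ is here the cone of non-positive functions. Using a closedness theorem of Dieudonné [3], Fan proved his condition sufficient when $K$ is closed, convex and locally compact, and the range of $A$ is closed, meets $K$, and meets the asymptotic cone of $K$ only at $0$. He also showed that the last hypothesis cannot be omitted. One would like a dual criterion that needs no such hypotheses. For conic systems in finite dimensions, criteria of this kind were found by Ramana [12] and by Liu and Pataki [9].

Stationary systems are a natural infinite-dimensional test, because they are given by finitely many integers. For $k=1$, with $n$ restricted to $\mathbb N$, their solvability is the non-termination problem for linear constraint loops over the reals [1]. It was decided for $d=2$ in [5] and recently for all $d$ in [13], [14]; according to [14], it is NP-complete.

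In this paper we determine, for each $k\geqslant3$, all the pairs $(S,S^*)$ that occur. They are the pairs in which $S^*$ is a rational polyhedron and $S$ is an effectively analytic convex subset of it. In particular, there is one system on $\mathbb Z^3$ for which $S$ is not a Borel set and solvability is undecidable. For that system no theorem of the alternative exists, even if its certificates range over an arbitrary Polish space and are checked by an arbitrary Borel condition. We do not settle the case $k=2$.

For configurations with values in a finite set, there are the undecidability theorems of Berger [2] and Harel [6] on tilings. They do not transfer directly to (1). Its solutions form a translation-invariant convex set, so averaging over large cubes turns any bounded solution into a constant one. We know of no earlier undecidability result for real solutions of (1), for any $k$.

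Section 2 states the main theorem and derives its consequences. Sections 3 and 4 contain the construction, and Section 5 treats extremal problems. Section 3 uses an idea of Jeż and Okhotin [7], [8], that sums and intersections of sets of integers suffice for computation. The main new step is the passage from such additive relations to a stationary system, in Section 4.

We write $\|\cdot\|$ for the maximum norm. A subset of $\mathbb R^p$ is *effectively analytic*, or $\Sigma^1_1$, if it is the projection of an effectively closed subset of $\mathbb R^p\times\mathbb N^{\mathbb N}$. This class is closed under finite unions and intersections, quantification over integers, and existential quantification over real numbers or real sequences [11]. By including rational approximations in the witness, one can write any such set as

$$C=\{\pi(\omega):\omega\text{ is an infinite branch of }T\},\qquad \|\pi(\omega)-q(\omega|j)\|\leqslant2^{-j}\quad(j\geqslant1). \tag{3}$$

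Here $T$ is a computable tree of finite sequences of natural numbers, $q:T\to\mathbb Q^p$ is computable, and $\omega|j$ is the initial segment of length $j$.

## 2. Existence Theorems

Our main result is the following.

**THEOREM 1.** (a) *For every stationary system, $S^*$ is a rational polyhedron and $S$ is a convex $\Sigma^1_1$ subset of $S^*$.*

(b) *Let $k\geqslant3$, let $\Pi\subset\mathbb R^p$ be a rational polyhedron, and let $C\subset\Pi$ be a convex $\Sigma^1_1$ set. Then some stationary system on $\mathbb Z^k$ has $S=C$ and $S^*=\Pi$.*

*Proof of* (a). Clearly $S$ is convex and contained in $S^*$. It is $\Sigma^1_1$ because (1) is an effectively closed condition on $(\alpha,x)$.

Let $\mathscr G$ be the kernel of ${}^tA$. Let $I$ be the set of rows $i$ such that $g_i\neq0$ for some non-negative $g\in\mathscr G$. By addition we obtain one non-negative $g^0\in\mathscr G$ with $g^0_i\ne0$ for all $i\in I$. The subspace

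$$V=\{\bar g: g\in\mathscr G,\ g_i=0\text{ for }i\notin I\}$$

of $\mathbb R^r$ is spanned by rational vectors. It therefore suffices to show that (2) holds if and only if $\beta(\alpha)+c\in V^\perp$ for some $c\geqslant0$.

If such a $c$ exists, every non-negative $g\in\mathscr G$ satisfies $\bar g\cdot\beta(\alpha)=-\bar g\cdot c\leqslant0$.

Conversely, assume (2). For each $N$, choose $x$ so that $s=Ax-\beta(\alpha)$ is non-negative for $\|n\|\leqslant3N$. For $g\in\mathscr G$ and $m\in\mathbb Z^k$,

$$\sum_n g(n)\cdot s(n+m)=-\bar g\cdot\beta(\alpha). \tag{4}$$

Take $g=g^0$. For large $N$ this bounds the numbers $s_i(n)$ with $i\in I$, $\|n\|\leqslant2N$ by a constant independent of $N$. Let $c^N_i$ be the mean of $s_i$ over $\|n\|\leqslant N$ for $i\in I$, and $0$ otherwise. Averaging (4) over $\|m\|\leqslant N$ gives $\bar g\cdot(c^N+\beta(\alpha))\to0$ for every $g\in\mathscr G$ vanishing outside the rows $I$. Any limit point of $(c^N)$ is a suitable $c$. ∎

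Part (b) is proved in Section 4. We first draw its consequences.

**THEOREM 2.** (a) *For each $p$ there is one stationary system on $\mathbb Z^3$, with $p+2$ parameters, such that every analytic convex subset of $\mathbb R^p$ equals $\{\alpha:(\tau,\tau^2,\alpha)\in S\}$ for some real $\tau$.*

(b) *There is a stationary system on $\mathbb Z^3$, with two parameters, which has the following properties.*

(i) *$S$ is not a Borel set. There are no Polish space $Y$ and Borel set $Q\subset\mathbb R^2\times Y$ such that* (1) *is unsolvable exactly when $(\alpha,y)\in Q$ for some $y\in Y$.*

(ii) *The set $\{j\in\mathbb N:(j,j^2)\in S\}$ is $\Sigma^1_1$-complete, and in particular undecidable.*

(iii) *For some $\alpha\in\mathbb Z^2$ the system is solvable, but no solution has $\|x(n)\|$ bounded by a computable function of $n$.*

*Proof.* For a $\Sigma^1_1$ set $U\subset\mathbb R\times\mathbb R^p$, let $C$ be the convex hull of $\{(\tau,\tau^2,\alpha):(\tau,\alpha)\in U\}$. This set is $\Sigma^1_1$, so it is the set $S$ of a system on $\mathbb Z^3$. By strict convexity of $\tau^2$, the section of $C$ at $(\tau,\tau^2)$ is the convex hull of the section of $U$ at $\tau$. A set $U$ which is universal for the analytic subsets of $\mathbb R^p$ [11] gives (a).

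For (b), take $p=0$. Let $U$ be the union of a non-Borel $\Sigma^1_1$ set of negative numbers and a $\Sigma^1_1$-complete subset of $\mathbb N$. Then $S$ is not Borel, and (ii) holds. If $Q$ existed, both $S$ and its complement would be analytic, and $S$ would be Borel by Souslin's theorem.

By Tychonoff's theorem, a solution with $\|x(n)\|\leqslant B(n)$ exists if and only if every finite subsystem is solvable within these bounds. Hence the set of $j$ for which $\alpha=(j,j^2)$ admits a computably bounded solution is arithmetical. It cannot be the whole set in (ii), which proves (iii). ∎

## 3. Additive Relations on the Integers

Fix a convex $\Sigma^1_1$ set $C\subset\mathbb R^p$. We first describe it by countably many linear conditions, and then by finitely many additive conditions on one function on $\mathbb Z$.

Let $\Lambda$ be the set of linear forms in finitely many of the variables $\xi_0,\xi_1,\dots$ whose coefficients are rational and have absolute values summing to at most $1$.

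**LEMMA 1.** *There is a computable double sequence $\ell_{ij}\in\Lambda$ with the following properties.*

(a) *If $\alpha\in C$, there is a bounded sequence $\xi$ with $(\xi_0,\dots,\xi_p)=(1,\alpha)$ such that, for each $i$, $\ell_{ij}(\xi)\geqslant0$ for all large $j$.*

(b) *If a sequence $\xi$ satisfies $(\xi_0,\dots,\xi_p)=(1,\alpha)$ and $\liminf_j\ell_{ij}(\xi)\geqslant0$ for each $i$, then $\alpha\in C$.*

*Proof.* Represent $C$ by (3). Arrange the variables after $\xi_p$ into vectors $u(t,j)\in\mathbb R\times\mathbb R^p$, indexed by all finite sequences $t$ and all $j\in\mathbb N$. Write $u(t,0)=u(t)=(\mu(t),v(t))$, let $|t|$ be the length of $t$, and let $t*j$ be $t$ followed by $j$. Impose the conditions

$$u(\varnothing)=(\xi_0,\dots,\xi_p),\qquad u(t,j)=u(t*j)+u(t,j+1),\qquad \lim_j u(t,j)=0,\qquad \mu(t)\geqslant0,$$

$$u(t)=0\quad(t\notin T),\qquad \|v(t)-\mu(t)q(t)\|\leqslant2^{-|t|}\mu(t)\quad(\varnothing\neq t\in T).$$

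Each limit condition amounts to finitely many conditions $\liminf_j\ell_{ij}(\xi)\geqslant0$, in which $\ell_{ij}$ is a variable or its negative. The other conditions amount to linear inequalities. We scale these into $\Lambda$ and list each as a sequence constant in $j$.

If $\alpha=\pi(\omega)$, put $u(t,j)=(1,\alpha)$ when $t$ is an initial segment of $\omega$ and $j$ does not exceed the next entry of $\omega$. Put $u(t,j)=0$ otherwise. This proves (a).

In the situation of (b), we have $u(t)=\sum_j u(t*j)$. Thus $\mu$ defines a probability measure on $\mathbb N^{\mathbb N}$, carried by the branches of $T$. The map $\pi$ is continuous, and it is bounded on the set $[t]$ of branches through any $t\neq\varnothing$. The difference $\eta(t)=v(t)-\int_{[t]}\pi\,d\mu$ satisfies

$$\eta(t)=\sum_j\eta(t*j),\qquad \|\eta(t)\|\leqslant2^{1-|t|}\mu(t).$$

Iteration gives $\eta(t)=0$. Hence, for every affine function $\psi$,

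$$\psi(\alpha)=\sum_j\int_{[j]}\psi\circ\pi\,d\mu. \tag{5}$$

Let $P$ be an affine subspace of least dimension containing $\pi(\omega)$ for almost all $\omega$. By (5), $\alpha\in P$. If $\alpha\notin C$, there is an affine function $\psi$, not constant on $P$, with $\psi(\alpha)=0$ and $\psi\geqslant0$ on $C\cap P$. By (5), $\psi\circ\pi=0$ almost everywhere, contrary to the choice of $P$. ∎

Now consider a finite list of inclusions between unknown subsets of $\mathbb Z$, each of one of the forms

$$\{m\}\subset X,\qquad X\cap X'\subset X'',\qquad X+X'\subset X'', \tag{6}$$

where $m$ is a given integer. Such a list has a least solution. We call a set *generated* if it is a component of the least solution of some list.

By joining lists and naming intermediate expressions, we may use generated sets as constants, and arbitrary sums and intersections on the left sides. Singletons, arithmetic progressions and $\mathbb Z$ are generated. If $X$ is generated, so is $-X$.

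The next lemma is a special case of the representation of recursively enumerable sets in [8]. We include a proof, beginning with the example of Jeż [7]. For a positive integer $\nu$ and $0\leqslant j<\nu$, put

$$\langle c\rangle_j=4^{\nu c+j},\qquad D_j=\{\langle c\rangle_j:c\in\mathbb N\}.$$

**LEMMA 2.** *The sets $D_j$ are generated. If $R\subset\mathbb N^h$ is recursively enumerable and $\nu$ is sufficiently large, then*

$$\langle R\rangle=\{\langle c_0\rangle_0+\dots+\langle c_{h-1}\rangle_{h-1}:(c_0,\dots,c_{h-1})\in R\}$$

*is generated.*

*Proof.* Consider the conditions $1\in X_1$, $2\in X_2$, $3\in X_3$ and

$$(X_1+X_3)\cap(X_2+X_2)\subset X_1,\qquad (X_1+X_2)\cap(X_3+X_3)\subset X_6,$$

$$(X_1+X_1)\cap(X_2+X_6)\subset X_2,\qquad (X_1+X_2)\cap(X_6+X_6)\subset X_3.$$

Comparison of digits in base $4$ shows that $X_a=\{a4^i:i\geqslant0\}$ is a solution. It is the least one, since from $4^i$, $2\cdot4^i$, $3\cdot4^i$ the four inclusions yield in turn $4^{i+1}$, $6\cdot4^i$, $2\cdot4^{i+1}$, $3\cdot4^{i+1}$. Therefore $D_j=X_1\cap(4^j+(4^\nu-1)\mathbb N)$ is generated.

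Let $\Delta_j$ be the intersection of $D_j-D_j$ with the sum of $3\nu$ copies of $X_1$. For $a>b$, the number $4^a-4^b$ has digit sum $3(a-b)$, while a sum of $3\nu$ powers of $4$ has digit sum at most $3\nu$. Thus

$$\Delta_j=\{\langle c+1\rangle_j-\langle c\rangle_j:c\in\mathbb N\}.$$

Encode the contents $c_0,\dots,c_{\nu-1}$ of $\nu$ counters by $\sum_j\langle c_j\rangle_j$. The codes form the generated set $\Omega=\sum_jD_j$. Those with $c_j=0$ form a generated set $\Omega_j$. An equation $m+\langle c+1\rangle_j=m'+\langle c\rangle_j$ with $m,m'\in\Omega$ involves no carries. Hence $m'-m\in\Delta_j$ exactly when $m'$ results from $m$ by increasing counter $j$ by one.

For large $\nu$ there is a counter machine which, started on $(c_0,\dots,c_{h-1},0,\dots,0)$, halts exactly when $(c_0,\dots,c_{h-1})\in R$ [10]. Introduce a set $Y_q$ for each state $q$, with the following inclusions.

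- For the halting state: $\Omega\subset Y_q$.
- For "increase counter $j$ and go to $q'$": $(Y_{q'}-\Delta_j)\cap\Omega\subset Y_q$.
- For "if counter $j$ is zero, go to $q'$; otherwise decrease it and go to $q''$": $Y_{q'}\cap\Omega_j\subset Y_q$ and $(Y_{q''}+\Delta_j)\cap\Omega\subset Y_q$.

In the least solution, $Y_q$ consists of the codes from which the machine halts when started in state $q$. Translating the set for the initial state by $-\sum_{h\leqslant j<\nu}4^j$ and intersecting with $D_0+\dots+D_{h-1}$ gives $\langle R\rangle$. ∎

An *additive condition* on a function $\varphi:\mathbb Z\to\mathbb R$ consists of three generated sets $X,X',X''$ and an expression

$$L(m,m')=\kappa\varphi(m)+\kappa'\varphi(m')+\kappa''\varphi(m+m')+\gamma(\alpha), \tag{7}$$

where $\kappa,\kappa',\kappa''$ are integers and $\gamma$ is affine with integer coefficients. A pair $(m,m')$ is *admissible* if $m\in X$, $m'\in X'$ and $m+m'\in X''$. Each condition is designated either *exact* or *asymptotic*.

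Given finitely many conditions, we call $\varphi$ a *weak solution* if

- each exact condition has $L(m,m')\geqslant0$ for all admissible pairs, and
- each asymptotic condition has $\liminf L(m,m')\geqslant0$ for every fixed $m$, as $m'\to+\infty$ through admissible pairs.

The second requirement is void when the admissible $m'$ are bounded above. A weak solution is *strong* if it is bounded and if, in each asymptotic condition and for each $m$, we have $L(m,m')\geqslant0$ for all sufficiently large admissible $m'$.

**LEMMA 3.** *There is a finite family of additive conditions which has a strong solution when $\alpha\in C$, and has no weak solution when $\alpha\notin C$.*

*Proof.* Let $\lambda_0=0,\lambda_1,\dots$ be a computable enumeration of $\Lambda$ in which every form occurs infinitely often, and $\lambda_{h+1}(\xi)=\xi_h$ for $0\leqslant h\leqslant p$. Choose a computable $c(i,j)$, strictly increasing in $j$, with $\lambda_{c(i,j)}=\ell_{ij}$. Apply Lemma 2, with a common $\nu\geqslant3$, to

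$$R=\{(c,c',c''):\lambda_c+\lambda_{c'}=\lambda_{c''}\},\qquad R'=\{(i,c(i,j)):i,j\in\mathbb N\}.$$

Put $\alpha_0=1$, and require:

(i) $\varphi(\langle0\rangle_0)=\varphi(\langle0\rangle_1)=0$, and $\varphi(\langle h+1\rangle_0)=\alpha_h$ for $0\leqslant h\leqslant p$;

(ii) $\varphi(m+m')=\varphi(m)+\varphi(m')$ for $m\in D_0$, $m'\in D_1$;

(iii) $\varphi(m)=\varphi(m')$ for $m\in D_0+D_1$, $m'\in D_2$, $m+m'\in\langle R\rangle$;

(iv) asymptotically, $\varphi(m')\geqslant0$ for $m\in D_0$, $m'\in D_1$, $m+m'\in\langle R'\rangle$.

Each equation is a pair of exact conditions; in (i) the set $X$ is a singleton. The admissible pairs in (iv) are $(\langle i\rangle_0,\langle c(i,j)\rangle_1)$.

If $\alpha\in C$, take $\xi$ from Lemma 1(a). Put $\varphi(\langle c\rangle_j)=\lambda_c(\xi)$ for $j=0,1,2$, define $\varphi$ on $D_0+D_1$ by (ii), and put $\varphi=0$ elsewhere. This is a strong solution.

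Conversely, let $\varphi$ be a weak solution. By (ii) and (iii),

$$\varphi(\langle c\rangle_0)+\varphi(\langle c'\rangle_1)=\varphi(\langle c''\rangle_2)\qquad\text{for }(c,c',c'')\in R.$$

Taking $c=0$ or $c'=0$ shows that $\varphi(\langle c\rangle_j)=\Psi(\lambda_c)$ for $j=0,1,2$, with a single function $\Psi$ on $\Lambda$. Moreover $\Psi(\lambda+\lambda')=\Psi(\lambda)+\Psi(\lambda')$ whenever all three forms belong to $\Lambda$.

Let $\xi$ be the sequence of values of $\Psi$ at the coordinate forms. Every $\lambda\in\Lambda$ is, for some $N$, a sum of coordinate forms multiplied by $\pm1/N$, with all partial sums in $\Lambda$. Hence $\Psi(\lambda)=\lambda(\xi)$. Now (i), (iv) and Lemma 1(b) give $\alpha\in C$. ∎

## 4. Realization by a Stationary System

A stationary system cannot distinguish a point of the lattice. It can, however, force an unknown to be a multiple of $2^{-\ell(n)}$ for a given linear form $\ell$. Whatever the multiple, this unknown is very small deep inside the half-space $\ell>0$. We use this to represent an integer $m$ by the sector

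$$\Gamma_m=\{(a,b)\in\mathbb Z^2: a,b>0,\ |\log_2(b/a)-6m|<2\}.$$

These sectors are disjoint. If $\Gamma$ denotes their union, then

$$(a,b)\in\Gamma_m,\ (b,c)\in\Gamma_{m'}\text{ and }(a,c)\in\Gamma\quad\text{imply}\quad(a,c)\in\Gamma_{m+m'}. \tag{8}$$

Thus three coordinates suffice to express addition.

**LEMMA 4.** *For every finite family of additive conditions there is a stationary system on $\mathbb Z^3$ such that, for every $\alpha$:*

(a) *if the conditions have a strong solution, the system is solvable;*

(b) *if the system is solvable, the conditions have a weak solution;*

(c) *every finite subsystem is solvable.*

*Proof.* Fix one list (6) whose least solution contains among its components all the sets occurring in the conditions.

*The unknowns.* A *binary symbol* $h$ stands for six unknowns $h^{ij}:\mathbb Z^3\to\mathbb R$, one for each ordered pair of distinct indices in $\{1,2,3\}$. We require $h^{ij}(n+e_l)=h^{ij}(n)$ for the remaining index $l$, and regard $h^{ij}$ as a function of $(n_i,n_j)$.

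A relation written in the letters $a,b,c$ is imposed six times, once for each identification of $(a,b,c)$ with a permutation of $(n_1,n_2,n_3)$. If $(a,b)=(n_i,n_j)$, then $h(a,b)$ means $h^{ij}(n)$. Each such relation therefore involves only values at the single point $n$.

For integers $P<Q$, the binary symbol $W_{P,Q}$ is defined as follows. Each copy is the sum of two non-negative unknowns $w$, satisfying $w(n+e_l)=2^{-\ell(e_l)}w(n)$ for $l=1,2,3$, where $\ell$ is respectively

$$2^{|P|}(b-2^Pa)\qquad\text{and}\qquad 2^{|Q|}(2^Qa-b).$$

These forms have integer coefficients, and the equations say that $w(n)=w(0)2^{-\ell(n)}$. Only finitely many $W_{P,Q}$ will be used. We abbreviate $W_{-2,2}$ to $W$.

We also introduce a binary symbol $f$, and non-negative binary symbols $z,z_-,z_+$ and $y_X$, one for each unknown set $X$ of the list.

*The inequalities.* To represent $\Gamma$, we impose

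$$z(a,b)=z(b,a),\qquad z(a,b)\leqslant W(a,b),\qquad z(a,b)\leqslant z_-(a,b)+z_+(a,b), \tag{9}$$

$$z_-(a,c)\leqslant W_{5,6}(a,b)+z(b,c),\qquad z_+(a,c)\leqslant W_{6,7}(a,b)+z(b,c). \tag{10}$$

For $h=f$ and for each $h=y_X$, we impose

$$\begin{aligned}|h(a,c)-h(a,b)|&\leqslant W(b,c)+z(a,b)+z(a,c),\\ |h(a,c)-h(b,c)|&\leqslant W(a,b)+z(b,c)+z(a,c).\end{aligned} \tag{11}$$

For the three kinds of inclusions in (6), we impose respectively

$$\begin{aligned}y_X(a,b)&\leqslant W_{6m-2,\,6m+2}(a,b),\\ y_{X''}(a,b)&\leqslant y_X(a,b)+y_{X'}(a,b),\\ y_{X''}(a,c)&\leqslant y_X(a,b)+y_{X'}(b,c)+z(a,c).\end{aligned} \tag{12}$$

Finally, for each additive condition (7), put

$$G=\kappa f^{12}+\kappa'f^{23}+\kappa''f^{13}+\gamma(\alpha)+y_X^{12}+y_{X'}^{23}+y_{X''}^{13}.$$

If the condition is exact, we require $G\geqslant0$. If it is asymptotic, we introduce a further unknown $H$ and require

$$0\leqslant H(n+e_3)\leqslant H(n),\qquad G(n)+H(n)-H(n+e_3)\geqslant0. \tag{13}$$

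After clearing denominators, all these requirements form a system (1).

*Proof of* (a). Let $\varphi$ be a strong solution. Choose $M>2\sup|\varphi|$ which also exceeds $(|\kappa|+|\kappa'|+|\kappa''|)\sup|\varphi|+|\gamma(\alpha)|$ for every condition. Take every $w(0)$ equal to $M$, so that $W_{P,Q}(a,b)\geqslant M$ outside the sector $2^Pa<b<2^Qa$.

For each remaining symbol, use the same function for all six copies. Put $f=\varphi(m)$ on $\Gamma_m$, and $f=0$ outside $\Gamma$. Let $z$, $y_X$, $z_-$, $z_+$ take only the values $0$ and $M$, with the following zero sets:

- $z$ vanishes on $\Gamma$;
- $y_X$ vanishes on $\bigcup_{m\in X}\Gamma_m$, where $X$ has its value in the least solution;
- $z_-(a,b)$ vanishes when $a,b>0$ and $\log_2(b/a)\in(-3,2)+6\mathbb Z$;
- $z_+(a,b)$ vanishes when $a,b>0$ and $\log_2(b/a)\in(-2,3)+6\mathbb Z$.

The function $z$ is symmetric. In each inequality of (9)–(12) the left side is at most $M$, so we may assume that every term on the right is less than $M$. The left side then vanishes. For (9), note that the zero sets of $z_-$ and $z_+$ intersect in $\Gamma$. For (10), add the intervals for the two logarithms. For (11) and (12), use (8) and the inclusions (6).

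If one of the three terms $y$ in $G(n)$ equals $M$, then $G(n)\geqslant0$. Otherwise (8) shows that $G(n)=L(m,m')$ for an admissible pair with $(n_1,n_2)\in\Gamma_m$ and $(n_2,n_3)\in\Gamma_{m'}$. Thus $G\geqslant0$ for exact conditions. For an asymptotic condition and fixed $n_1,n_2$, we have $G(n)<0$ for only finitely many $n_3$. Hence

$$H(n)=\sum_{j\geqslant0}\max\{0,-G(n+je_3)\}$$

is finite and satisfies (13).

*Proof of* (b). Fix a solution of the system. There is a constant $K>0$ such that every copy of every $W_{P,Q}$ used satisfies

$$W_{P,Q}(a,b)\leqslant K\,2^{-\min\{b-2^Pa,\ 2^Qa-b\}}\qquad(2^Pa<b<2^Qa). \tag{14}$$

We first need a bound on $z$ which is uniform over all the sectors. Let $\hat z$ be the maximum of the six copies of $z$, regarded as functions on $\mathbb Z^2$. We claim that

$$\hat z(a,c)\leqslant4K\,2^{-\sqrt a}\quad\text{if } a\geqslant25,\ c>0 \text{ and } |\log_2(c/a)-6m|\leqslant1\text{ for some }m\in\mathbb N. \tag{15}$$

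Put $a^\pm=64a\pm\lceil\sqrt a\,\rceil$. Use $b=a^-$ in the first inequality of (10) and $b=a^+$ in the second. With (9) and (14), this gives

$$\hat z(a,c)\leqslant2K\,2^{-\sqrt a}+\hat z(a^-,c)+\hat z(a^+,c).$$

Iterate this inequality to depth $m$. At depth $j$ there are $2^j$ first arguments $a_j$, and each is at least $4^ja$. Since $|\log_2(a^\pm/a)-6|\leqslant1/(16\sqrt a)$, every terminal argument $a_m$ satisfies

$$|\log_2(c/a_m)|\leqslant1+\tfrac1{16}\sum_{j\geqslant0}2^{-j}=\tfrac98.$$

Both $c-a_m/4$ and $4a_m-c$ are therefore at least $a_m/5\geqslant\sqrt{a_m}$. By (9) and (14), $\hat z(a_m,c)\leqslant K2^{-\sqrt{a_m}}$. Adding all contributions, we obtain

$$\hat z(a,c)\leqslant2K\sum_{j\geqslant0}2^j\,2^{-2^j\sqrt a}\leqslant4K\,2^{-\sqrt a},$$

which is (15).

For integers $s,t\geqslant5$, write $h[s,t]=h(2^s,2^t)$ and $\epsilon(s)=4K\,2^{-2^{s/2}}$. By (15) and the symmetry in (9), every copy of $z$ satisfies $z[s,t]\leqslant\epsilon(\min\{s,t\})$ when $t-s$ is within $1$ of a multiple of $6$. By (14), $W[s,t]$ satisfies the same bound when $|s-t|\leqslant1$.

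Let $h$ be $f$ or one of the $y_X$. Let $t-s\in6\mathbb Z$ and $\epsilon=\epsilon(\min\{s,t\})$. By (11), changing one index of $h^{ij}[s,t]$ changes its value by at most $3\epsilon$. Any ordered pair of indices can be reached from any other in at most three such changes, so the six copies at $[s,t]$ differ by at most $9\epsilon$. Again by (11), consecutive terms of

$$h^{12}[s,t],\qquad h^{13}[s,t+1],\qquad h^{23}[s+1,t+1]$$

differ by at most $3\epsilon$. Thus any copy at $[s,t]$ differs from any copy at $[s+1,t+1]$ by at most $15\epsilon$.

Since $\sum_s\epsilon(s)<\infty$, the limit $\tilde h(m)=\lim_s h^{ij}[s,s+6m]$ exists and is independent of $i,j$. Moreover

$$\Big|h^{ij}[s,t]-\tilde h\Big(\frac{t-s}6\Big)\Big|\leqslant\delta(\min\{s,t\}),\qquad\text{where }\ \delta(s)=15\sum_{s'\geqslant s}\epsilon(s')\to0. \tag{16}$$

Now evaluate the inequalities at the points

$$n(s,m,m')=\big(2^s,\ 2^{s+6m},\ 2^{s+6m+6m'}\big).$$

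Letting $s\to\infty$ in (12), we see that the zero sets of the non-negative functions $\tilde y_X$ satisfy all the inclusions (6). They therefore contain the least solution; that is, $\tilde y_X$ vanishes on $X$.

Put $\varphi=\tilde f$. For an admissible pair, $G(n(s,m,m'))$ tends to $L(m,m')$ as $s\to\infty$. Hence the exact conditions hold.

For an asymptotic condition, (13) shows that $H(n)$ converges as $n_3\to+\infty$ with $n_1,n_2$ fixed. Consequently $\liminf_{n_3\to+\infty}G(n)\geqslant0$. Fix $m$ and a large $s$. By (16), for all admissible pairs $(m,m')$ with $m'\geqslant0$,

$$|G(n(s,m,m'))-L(m,m')|\leqslant(|\kappa|+|\kappa'|+|\kappa''|+3)\,\delta(s-6|m|).$$

The right side does not depend on $m'$. Let first $m'\to+\infty$ and then $s\to\infty$. This gives $\liminf L(m,m')\geqslant0$, so $\varphi$ is a weak solution.

*Proof of* (c). Put $f=0$ and every $H=0$. Let all of $z,z_\pm,y_X$ equal a constant $M$ exceeding every $|\gamma(\alpha)|$. Given a finite set of points $n$, choose the numbers $w(0)$ so large that every $W_{P,Q}$ is at least $M$ there. All the requirements then hold at these points. ∎

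*Proof of Theorem* 1(b). Lemmas 3 and 4 give a system on $\mathbb Z^3$ with $S=C$ and $S^*=\mathbb R^p$. Adjoin the inequalities defining $\Pi$, as rows in which no unknown occurs. Then $S=C$ and $S^*=\Pi$. For $k>3$, take $A_4=\dots=A_k=0$. ∎

*Remark* 1. The proof of Lemma 4(b) uses only points of $\mathbb N^3$. The systems constructed therefore have the same set $S$ when they are imposed only on $\mathbb N^3$. Thus solvability, which is NP-complete on $\mathbb N$ by [14], is $\Sigma^1_1$-complete on $\mathbb N^3$, even with fixed matrices.

## 5. Dual Extremal Problems

Consider a stationary system without parameters, so that $\beta\in\mathbb Z^r$. Let $x_1$ denote the first component of $x$. The problem of minimizing its supremum has the value

$$v=\operatorname{Inf}\Big\{\sup_n x_1(n): Ax\geqslant\beta\Big\}. \tag{17}$$

The dual problem, over finitely supported $g$ and $h$, has the value

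$$v^*=\operatorname{Sup}\Big\{\bar g\cdot\beta: g\geqslant0,\ h\geqslant0,\ \sum_nh(n)=1,\ {}^tAg=(h,0,\dots,0)\Big\}. \tag{18}$$

Under the hypotheses of [4], a finite primal value is attained and equals the dual value. For stationary systems, Theorem 1 gives all the possible pairs of finite values.

**THEOREM 3.** *Let $k\geqslant3$. Two real numbers $v,v^*$ are the values* (17), (18) *of a stationary system on $\mathbb Z^k$ if and only if $v^*$ is rational, $v^*\leqslant v$, and $\{q\in\mathbb Q:q>v\}$ is $\Sigma^1_1$. For each such pair, the system can be chosen so that the infimum in* (17) *is attained, and also so that it is not attained.*

*Proof.* Given a solvable system, adjoin the inequality $-x_1(n)\geqslant-\tau$, with a parameter $\tau$. The enlarged system has $\inf S=v$. For it, condition (2) requires

$$\bar g\cdot\beta\leqslant\tau\sum_nh(n)\qquad\text{whenever } g,h\geqslant0 \text{ and } {}^tAg=(h,0,\dots,0).$$

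When $h=0$ this holds because the original system is solvable. Hence

$$S^*=\{\tau\in\mathbb R:\tau\geqslant v^*\}. \tag{19}$$

The three conditions are now necessary by Theorem 1(a), since $q>v$ means that $q>\tau$ for some $\tau\in S$.

Conversely, let $v,v^*$ satisfy the conditions. Both $(v,\infty)$ and $[v,\infty)$ are $\Sigma^1_1$, since they are obtained from $\{q\in\mathbb Q:q>v\}$ by quantification over rational numbers. Apply the construction of Theorem 1(b) with either of them as $C$, and with $\Pi=[v^*,\infty)$. Replace the parameter $\alpha$ by a new first unknown $x_1$, subject to $x_1(n+e_l)=x_1(n)$ for all $l$. The resulting problem (17) has value $v$, which is attained exactly when $v\in C$.

Adjoin $-x_1(n)\geqslant-\tau$ to this system. If $\tau\geqslant v^*$, every finite subsystem is solvable with $x_1=v^*$. If $\tau<v^*$, the new row contradicts the row $x_1\geqslant v^*$ coming from $\Pi$. By (19), the dual value is the prescribed number $v^*$. ∎

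*Remark* 2. For example, there is a stationary system on $\mathbb Z^3$ with integer data whose minimum is $\pi$ and whose dual value is $3$. There are others whose minimum is not a computable number.

*Remark* 3. The third coordinate is essential to our use of (8). We do not know whether Theorem 1(b) holds for $k=2$, or whether solvability on $\mathbb Z^2$ is decidable.

## References

1. A. M. Ben-Amram, S. Genaim, J. Ouaknine, and J. Worrell, Termination analysis of linear-constraint programs. arXiv:2509.06752 (2025).
2. R. Berger, The undecidability of the domino problem. *Mem. Amer. Math. Soc.* **66** (1966).
3. J. Dieudonné, Sur la séparation des ensembles convexes. *Math. Ann.* **163** (1966), 1–3.
4. K. Fan, Asymptotic cones and duality of linear relations. *J. Approximation Theory* **2** (1969), 152–159.
5. Q. Guilmant, E. Lefaucheux, J. Ouaknine, and J. Worrell, The 2-dimensional constraint loop problem is decidable. arXiv:2405.12992 (2024).
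6. D. Harel, Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *J. Assoc. Comput. Mach.* **33** (1986), 224–248.
7. A. Jeż, Conjunctive grammars generate non-regular unary languages. *Internat. J. Found. Comput. Sci.* **19** (2008), 597–615.
8. A. Jeż and A. Okhotin, Least and greatest solutions of equations over sets of integers. *Theoret. Comput. Sci.* **619** (2016), 68–86.
9. M. Liu and G. Pataki, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Math. Programming* **167** (2018), 435–480.
10. M. L. Minsky, "Computation: Finite and Infinite Machines." Prentice-Hall, Englewood Cliffs, 1967.
11. Y. N. Moschovakis, "Descriptive Set Theory," 2nd ed. American Mathematical Society, Providence, 2009.
12. M. V. Ramana, An exact duality theory for semidefinite programming and its complexity implications. *Math. Programming* **77** (1997), 129–162.
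13. Termination is decidable for linear constraint loops over the reals. Preprint, arXiv:2612.11770 (2026).
14. On the termination of linear constraint loops. Preprint, arXiv:2612.20477 (2026).
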